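# Expansion at Bad Hyperparameters: Optimal Generalization of Bilevel Ridge Regression with a Learned Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability bounds for gradient-based hyperparameter optimization (HO) grow with the number of iterations, and for unrolled differentiation (UD) this growth is known to be unavoidable. Its cause is expansion, that is, negative curvature of the compound validation loss. We show that in a standard high-dimensional problem the same expansion drives the algorithm away from bad hyperparameters. The hyperparameter is a linear representation of width $k$, the inner level fits a ridge head, and the outer level minimizes the squared validation loss with a small weight decay. Suppose that the target has rank $r$, and that the training and validation Hessians nearly agree and have condition number at most $\kappa$ on low-rank matrices. If $k\ge 64\kappa^2r$, every approximate second-order stationary point recovers the target up to the noise level and a term that vanishes with the weight decay. The order $\kappa^2r$ is tight. For well-conditioned Gaussian designs and $k\asymp\kappa^2 r$, all such points attain the minimax rate of low-rank trace regression under a balanced split. In few-shot meta-learning, those of bounded norm attain the rate of a learner that knows the true subspace. The number of tasks needed is nearly linear in the input dimension and polynomial in the other parameters. Full-batch UD with small steps and enough inner iterations converges to such a point almost surely, although its uniform stability does not decay with the validation size.

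## 1 Introduction

Gradient-based HO treats tuning as a bilevel program. The inner level fits a model to the training set, and the outer level differentiates the validation loss through that fit, either by unrolling the inner solver or by the implicit function theorem. The approach scales to millions of hyperparameters [4]. A principal use is to learn an entire representation at the outer level while the inner level fits a linear head [5, 6].

Existing theory says little about why the resulting models are good. Convergence analyses deliver stationary points of a nonconvex objective [7], and such points can be poor. Even the cross-validation loss of a single ridge coefficient can have suboptimal local minima [8]. Stability analyses control the gap between validation and test risk [2], but they deteriorate as the algorithm runs. Wang et al. [1] proved that this deterioration is real. They identified expansive directions as its source and concluded that uniform stability cannot give better guarantees for UD.

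This paper bounds the test risk itself, and expansion is the tool. We study the ridge example that [1, Appendix G.3] uses to illustrate the difficulty of bilevel analysis, with the scalar coefficient replaced by a learned matrix. At any hyperparameter whose error exceeds the noise level, we exhibit either a descent direction or an expansive one. Gradient descent therefore almost never stops there. The main obstacle is that the two levels use different data. The head is not optimal for the validation loss, so the envelope theorem does not apply and the second derivative of the inner solution must be controlled.

Our contributions, all for squared loss and linear representations, are as follows. (1) Under restricted curvature assumptions, width $64\kappa^2r$ makes every approximate second-order stationary point accurate, while width below $(\kappa-1)^2r/4$ does not. (2) For well-conditioned Gaussian designs and width of order $\kappa^2r$, these points achieve the minimax rate in trace regression. Given enough tasks, those of bounded norm achieve the oracle rate in few-shot learning. Neither result needs task diversity or isotropic inputs. (3) Randomly initialized full-batch UD, with small steps and enough inner iterations, converges to such a point, while its uniform stability stays bounded away from zero. Table 1 in Appendix A collects the results.

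## 2 Related work

**Generalization of bilevel algorithms.** Following [3], Bao et al. [2] bound the uniform stability of UD, and [1] gives matching lower bounds. Later analyses refine the stability approach [9, 10]. El Khoury et al. [11] obtain finite-sample stationarity bounds for bilevel least squares with wide networks. These results control a generalization gap or a gradient norm. They do not compare the returned model with the best one. Xiao and Chen [12] prove global convergence of a penalty method for a two-layer linear bilevel model, which is an optimization guarantee on the given data.

**Linear representation learning.** Saunshi et al. [13] study the train–validation objective with a ridge head, and characterize its global minimizers for infinitely many tasks and isotropic inputs. Collins et al. [14] analyze MAML and ANIL with one inner gradient step, from an initialization partly aligned with the target. Yüksel et al. [15] treat over-parameterized first-order ANIL with infinitely many tasks. Single-level and spectral estimators have finite-sample guarantees [16, 17], with much better polynomial factors in the number of tasks than ours. To our knowledge, no earlier result covers all second-order stationary points of the finite-sample bilevel objective.

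**Landscapes of low-rank problems.** Factorized single-level objectives have no spurious local minima under restricted isometry [18, 19]. Zhang [20] showed that over-parameterization by a factor $(\kappa-1)^2/4$ suffices for symmetric factorization at any condition number. The idea of trading a weakly used component for a missing one comes from this literature, and the example in Proposition 4.4 is modelled on its counterexamples. Poon and Peyré [21] obtain strict saddles after eliminating one factor, in a setting where both levels share one objective.

## 3 Problem formulation

### 3.1 Elementary notations and definitions

**Norms.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a positive semidefinite operator $H$, let $\|\Gamma\|_H^2=\langle\Gamma,H\Gamma\rangle$.

**Derivatives.** At a given point $U$, the symbols $F'[D]$ and $F''[D]$ denote the first two derivatives of $t\mapsto F(U+tD)$ at $t=0$.

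**Constants.** $C$ is an absolute constant and $C_\kappa$ depends only on $\kappa$. Both may change from line to line.

### 3.2 Representation learning as bilevel programming

The model is a matrix $\Theta\in\mathbb R^{p\times q}$. The training loss $f$ and validation loss $\tilde f$ are nonnegative convex quadratic functions of $\Theta$. The hyperparameter is $U\in\mathbb R^{p\times k}$, and

$$
V(U)=\arg\min_{V\in\mathbb R^{k\times q}}\Big\{f(UV)+\tfrac12\|V\|^2\Big\},\qquad \Theta(U)=UV(U),\qquad F(U)=\tilde f(\Theta(U)).\tag{1}
$$

Equivalently, the inner level is ridge regression on the range of $U$ with penalty matrix $(UU^\top)^\dagger$. The outer level minimizes

$$J(U)=F(U)+\tfrac\varepsilon2\|U\|^2. \tag{2}$$

The weight decay $\varepsilon>0$ serves only to keep $U$ bounded.

**Algorithm 1** (Full-batch UD)

1. Input $U_0$, step sizes $\alpha,\eta$, and iteration counts $T,K$.
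2. For a given $U$, set $V_0=0$ and $V_j=V_{j-1}-\eta\,[U^\top\nabla f(UV_{j-1})+V_{j-1}]$ for $j\le K$. Let $\Theta_K(U)=UV_K$ and $J_K(U)=\tilde f(\Theta_K(U))+\frac\varepsilon2\|U\|^2$.
3. For $t\le T$, set $U_t=U_{t-1}-\alpha\nabla J_K(U_{t-1})$.
4. Return $U_T$ and $\Theta_K(U_T)$.

We allow $K=\infty$, which means $\Theta_K=\Theta$ and corresponds to exact implicit differentiation.

### 3.3 Stability and stationarity of HO

The uniform stability $\epsilon_{\rm stab}$ is the largest change in the expected loss at a test example that can be caused by replacing one validation example [2]. In [1], a direction of curvature $-\gamma$ makes the outer update stretch distances by $1+\alpha\gamma$, and instability follows. We use a local version of this notion and call $D$ *expansive* at $U$ when the second derivative along $D$ is negative. The following standard definition describes points with almost no descent and almost no expansion.

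**Definition 3.1.** $U$ is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) of $J$ if $\|\nabla J(U)\|\le\varepsilon$ and $\nabla^2J(U)\succeq-\varepsilon I$.

## 4 Expansion properties of the compound validation loss

This section is deterministic. Fix $\kappa\ge1$ and set

$$\delta=\frac1{1000\kappa}.$$

### 4.1 Descent or expansion at every bad hyperparameter

Let $\Omega\in\mathbb R^{p\times r}$ have orthonormal columns and let $P=\Omega\Omega^\top$. The target is any matrix $\Theta^\star$ with $P\Theta^\star=\Theta^\star$. Given $U$, let $\mathcal U$ be the span of the columns of $U$ and $\Omega$, and let $\mathcal S$ be the space of models whose columns lie in $\mathcal U$.

**Assumption 4.1** (Curvature at $U$). The Hessians $H,\tilde H$ of the restrictions of $f,\tilde f$ to $\mathcal S$ satisfy $I\preceq H\preceq\kappa I$ and $\|\tilde H-H\|_{\rm op}\le\delta$.

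Let $Z,\tilde Z$ be the negative gradients of these restrictions at $\Theta^\star$. The *noise level* is $\omega=\|Z\|+\|\tilde Z\|$.

**Theorem 4.2** (Descent or expansion, proof in Appendix B.2). *Suppose Assumption 4.1 holds at $U$ and $k\ge64\kappa^2r$. There is $Q\in\mathbb R^{k\times r}$ with orthonormal columns such that the directions*

$$D_1=U,\qquad D_2=-(I-P)U,\qquad D_3=\Omega Q^\top(\kappa^{-1}I+U^\top U)^{1/2}$$

*satisfy*

$$\delta^2\|\Theta(U)-\Theta^\star\|^2\le\max\big\{\omega^2,\ -F'[D_1],\ -F'[D_2],\ -F''[D_3]\big\}.$$

Each direction has a simple role. $D_1$ weakens the ridge penalty. If this does not help, the ridge bias is small. $D_2$ shrinks the part of the representation outside the true subspace. If this does not help either, the training gradient has a large component inside that subspace. Then $D_3$, which turns $r$ little-used features toward the true subspace, is expansive.

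**Corollary 4.3** (Accuracy of second-order points, proof in Appendix B.3). *Under the hypotheses of Theorem 4.2, if $U$ is an $\varepsilon$-SOSP of $J$, then*

$$\|\Theta(U)-\Theta^\star\|^2\le C_\kappa\big(\omega^2+k\varepsilon+\|\Theta^\star\|\sqrt{k\varepsilon}\big).$$

### 4.2 Tightness of the width

**Proposition 4.4** (Spurious minima at small width, proof in Appendix B.4). *Let $1\le k<(\kappa-1)^2r/4$ and $p=q=r+k$. There are a rank-$r$ target with $\|\Theta^\star\|=1$ and an operator $I\preceq H\preceq\kappa I$ with the following property. For $f=\tilde f=\frac12\|\Theta-\Theta^\star\|_H^2$ and all sufficiently small $\varepsilon$, the objective $J$ has a local minimizer with $\|\Theta(U)-\Theta^\star\|\ge1$.*

Here $\omega=0$ and Assumption 4.1 holds everywhere. For large $\kappa$, the width in Theorem 4.2 is therefore optimal up to an absolute constant.

## 5 Generalization of gradient-based HO

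Call a covariance *$\kappa$-regular* if its eigenvalues lie in $[1+\delta,\kappa-\delta]$. After rescaling the inputs, this covers every covariance with condition number at most $0.99\kappa$. In both models below, the excess test risk is at most $\kappa/2$ times the squared estimation error.

### 5.1 Minimax rate in trace regression

An example is a pair $(X,y)$ with $\mathrm{vec}(X)\sim N(0,\Sigma)$ and $y=\langle X,\Theta^\star\rangle+\sigma\xi$. Here $\Sigma$ is $\kappa$-regular, $\xi$ is an independent standard Gaussian, and $\Theta^\star$ has rank at most $r\le\min(p,q)$. The losses $f$ and $\tilde f$ average $\frac12(y-\langle X,\Theta\rangle)^2$ over $n$ training and $m$ validation examples, all independent.

**Theorem 5.1** (Trace regression, proof in Appendix B.5). *Let $k\ge64\kappa^2r$ and $\min(n,m)\ge C_\kappa k(p+q)$. With probability at least $1-e^{-k(p+q)}$, for all $\varepsilon>0$, every $\varepsilon$-SOSP of $J$ satisfies*

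$$\|\Theta(U)-\Theta^\star\|^2\le C_\kappa\Big(\frac{\sigma^2k(p+q)}{\min(n,m)}+k\varepsilon+\|\Theta^\star\|\sqrt{k\varepsilon}\Big).$$

Take $k=\lceil64\kappa^2r\rceil$, $n\asymp m$, $\sigma>0$ and $\varepsilon$ small. The bound becomes $C_\kappa\sigma^2r(p+q)/(n+m)$, which is the minimax rate for estimators that see all the data [22]. The sample size is linear in $r$ and does not depend on the singular values of $\Theta^\star$.

### 5.2 Oracle rate in few-shot learning

A task is a random pair $(\theta^\star,\Sigma)$ with $P\theta^\star=\theta^\star$, $\|\theta^\star\|\le1$ and $\Sigma$ $\kappa$-regular. Its distribution is otherwise arbitrary. Examples from the task have $x\sim N(0,\Sigma)$ and $y=x^\top\theta^\star+\sigma\xi$, with $\sigma\le1$.

We draw $q$ independent tasks, each with $n$ training examples and $m\ge1$ validation examples. Column $t$ of $\Theta$ is the model for task $t$. The loss of a task is half its mean squared error. We let $f$ be the sum of the training losses and $\tilde f$ the average of the validation losses, so that (1) fits one ridge head per task.

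For a new task with $n$ training examples, let $\theta(U)$ be the model fitted on the representation $U$, and let $\mathcal E(U)=\mathbb E\|\theta(U)-\theta^\star\|^2$.

**Theorem 5.2** (Few-shot learning, proof in Appendix B.6). *Let $k\ge64\kappa^2r$, $\varepsilon\le1/k$ and $R\ge1$. Suppose*

$$n\ge C_\kappa\big(k+\log(R/\varepsilon)\big),\qquad q\ge C_\kappa\,pk\,R^{12}\varepsilon^{-2}\log^7(3q).$$

*With probability at least $1-3/q$, every $\varepsilon$-SOSP of $J$ with $\|U\|\le R$ satisfies*

$$\mathcal E(U)\le C_\kappa\big(\sigma^2k/n+\sqrt{k\varepsilon}\big).$$

For $\sigma>0$, take $k=\lceil64\kappa^2r\rceil$, $\varepsilon=k\sigma^4/n^2$ and $R^2=C_\kappa/\varepsilon$. The error is then $C_\kappa\sigma^2r/n$, the rate of least squares on the true subspace. This requires $n\ge C_\kappa(r+\log(1/\sigma))$ shots, regardless of $p$, and $p\cdot\mathrm{poly}(n/\sigma,\log p)$ tasks for fixed $\kappa$.

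When $n<p$, Assumption 4.1 fails at some $U$, because a representation can align with the null space of a task's inputs. The proof avoids this difficulty by using the form of $D_1,D_2,D_3$. Along these directions, the derivatives of each fitted model have a bound that does not involve the input dimension.

### 5.3 Convergence and instability of UD

**Theorem 5.3** (Limit of UD, proof in Appendix B.7). *Let $\varepsilon\le1$, $R^2\ge2(\tilde f(0)+2)/\varepsilon$ and $0<\eta\le(1+4R^2\|\nabla^2f\|_{\rm op})^{-1}$. Let $U_0$ have a density supported on $\{J\le\tilde f(0)+1\}$, a set that contains a neighborhood of $0$. There are $K_0$ and $\alpha_0>0$, depending on the data and on $\varepsilon,R,\eta$, such that the following holds for all $K_0\le K\le\infty$ and $0<\alpha\le\alpha_0$. Almost surely, $U_T$ converges to a point $U$ with $\nabla J_K(U)=0$ and $\nabla^2J_K(U)\succeq0$. This point is an $\varepsilon$-SOSP of $J$, with $\|U\|\le R$ and $\|\Theta_K(U)-\Theta(U)\|\le\varepsilon$.*

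Theorems 5.1 and 5.2 thus apply to the limit of Algorithm 1. No early stopping is needed, and the guarantee does not worsen as $K$ grows. Uniform stability cannot certify this behavior.

**Proposition 5.4** (Uniform stability does not decay, proof in Appendix B.8). *Consider the trace regression loss with $p=q=k+1$ and with inputs and labels of norm at most $p+1$. Let $n,m$ be multiples of $p^2$, let $\varepsilon<1/15$, and let $U_0$ have a density on a sufficiently small neighborhood of $0$. For sufficiently small $\eta$, and then sufficiently large $K$ and small $\alpha$, Algorithm 1 has $\liminf_{T\to\infty}\epsilon_{\rm stab}\ge3p^2/8$.*

## 6 Conclusion and discussion

For ridge heads on a sufficiently wide linear representation, negative curvature has two effects. It amplifies a perturbation of the validation set when two models are nearly tied, which destroys uniform stability. It also makes every inaccurate stationary point repelling, which yields optimal rates under the Gaussian models of Section 5.

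**Limitations.** We treat squared loss, linear representations, and training and validation data from the same distribution. The error scales with the width $k$, so optimality requires knowing $r$ up to a constant factor. The constants are large, and the polynomial factors in Theorem 5.2 are not optimized. Theorem 5.3 uses full-batch gradients, unlike the stochastic algorithm of [1], and gives no iteration count.

## A Overview of main results

Table 1. Our rates assume $\kappa$-regular Gaussian designs, $k=\lceil64\kappa^2r\rceil$, and the sample sizes and parameter choices of Section 5. Factors depending on $\kappa$ are omitted.

| Question | This paper | Closest earlier result |
|---|---|---|
| Role of expansion | Excludes inaccurate stationary points | Forces instability [1] |
| Width threshold | Order $\kappa^2r$, bilevel objective | Order $\kappa^2r$, single-level objective [20] |
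| Trace regression | $\sigma^2r(p+q)/(n+m)$ at every $\varepsilon$-SOSP | Same rate by convex programming [22] |
| Few-shot learning | $\sigma^2r/n$ at every bounded $\varepsilon$-SOSP, finitely many tasks | Global minimizers, infinitely many tasks [13] |

## B Proofs of main theoretical results

Appendices B.1–B.3 never use that $q$ is finite. They remain valid when the rows of $\Theta$ and $V$ lie in a real Hilbert space, which we need in Appendix B.6.

### B.1 Derivatives of the inner solution

Fix $U$ and take all gradients and Hessians within $\mathcal S$. Write $V=V(U)$, $\Theta=UV$ and

$$A=-\nabla f(\Theta),\qquad \tilde A=-\nabla\tilde f(\Theta),\qquad M=I+U^\top HU.$$

The operator $M$ is the inner Hessian, and $\|v\|_M^2=\|v\|^2+\|Uv\|_H^2$. Inner optimality reads $V=U^\top A$.

Let $D$ have columns in $\mathcal U$, and let dots denote derivatives along $U+tD$. Differentiating $V=U^\top A$ and using $\dot A=-H\dot\Theta$ gives

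$$M\dot V=D^\top A-U^\top HDV,\qquad \dot\Theta=DV+U\dot V,\tag{3}$$

$$M\ddot V=-2D^\top H\dot\Theta-2U^\top HD\dot V,\qquad \ddot\Theta=2D\dot V+U\ddot V,\tag{4}$$

$$F'[D]=-\langle\tilde A,\dot\Theta\rangle,\qquad F''[D]=\|\dot\Theta\|_{\tilde H}^2-\langle\tilde A,\ddot\Theta\rangle.\tag{5}$$

If $D=UG$ with $G$ symmetric, then $M\dot V=GV-(M-I)GV$, so

$$\dot\Theta=2UM^{-1}GV.\tag{6}$$

Since $\|Uv\|_H\le\|v\|_M$, duality gives

$$\|U^\top H\Gamma\|_{M^{-1}}\le\|\Gamma\|_H.\tag{7}$$

Equations (3)–(7) require only $H\succeq0$.

**Lemma B.1.** *Suppose Assumption 4.1 holds and $D^\top D\preceq I+U^\top U$. Let $a=\|D^\top A\|_{M^{-1}}$ and $b=\|DV\|_H$. Then*

$$a\le\|A\|,\qquad \|\dot V\|_M\le a+b,\qquad \|\dot\Theta\|_H\le a+b,\qquad \langle D^\top A,\dot V\rangle\ge a(a-b),$$

$$\|\ddot V\|_M\le4\sqrt\kappa\,(a+b),\qquad\|\ddot\Theta\|\le6\sqrt\kappa\,(a+b).$$

*Proof.* Since $H\succeq I$, we have $\|Dv\|\le\|v\|_M$. By duality,

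$$\|D^\top\Gamma\|_{M^{-1}}\le\|\Gamma\|.\tag{8}$$

This gives $a\le\|A\|$. The two claims involving $\dot V$ follow from (3) and (7). Next,

$$\dot\Theta=UM^{-1}D^\top A+(I-UM^{-1}U^\top H)DV.$$

The operator $UM^{-1}U^\top H$ is self-adjoint in the $H$-inner product, and by (7) its spectrum lies in $[0,1]$. Hence $\|\dot\Theta\|_H\le a+b$. Finally, (4), (7) and (8) give

$$\|\ddot V\|_M\le2\|H\dot\Theta\|+2\|D\dot V\|_H\le4\sqrt\kappa\,(a+b),$$

and $\|\ddot\Theta\|\le2\|\dot V\|_M+\|\ddot V\|_M$. ∎

### B.2 Proof of Theorem 4.2

All three directions satisfy $D^\top D\preceq I+U^\top U$. Let $E=\Theta^\star-\Theta$ and $e=\|E\|$. We may assume $\omega<\delta e$, as otherwise there is nothing to prove. Put $\Delta=\tilde A-A$. From $A=Z+HE$ and $\tilde A=\tilde Z+\tilde HE$,

$$\|\Delta\|\le2\delta e,\qquad\|A\|\le1.001\kappa e,\qquad\langle A,E\rangle\ge0.999e^2.\tag{9}$$

**Step 1: the ridge bias.** Let $\nu=\|V\|_{M^{-1}}$. Along $D_1$, (6) gives $\dot\Theta=2UM^{-1}V$. Thus $\|\dot\Theta\|\le2\nu$, and $\langle A,\dot\Theta\rangle=2\nu^2$ because $U^\top A=V$. Hence

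$$F'[D_1]\le-2\nu(\nu-2\delta e).$$

If $\nu\ge3\delta e$, this is at most $-6\delta^2e^2$ and we are done. Assume from now on that $\nu<3\delta e$.

**Step 2: the gradient in the true subspace.** We have $D_2V=-(I-P)\Theta=(I-P)E$. In Lemma B.1 this gives $a+b\le\|A\|+\sqrt\kappa\,e\le3\kappa e$. By (3) and (5),

$$
\begin{aligned}
F'[D_2]&=-\langle A,(I-P)E\rangle-\langle V,\dot V\rangle-\langle\Delta,\dot\Theta\rangle\\
&\le-\langle A,(I-P)E\rangle+(\nu+\|\Delta\|)\,3\kappa e\\
&\le-\langle A,(I-P)E\rangle+0.015e^2.
\end{aligned}
$$

If $\langle A,(I-P)E\rangle\ge0.05e^2$, we are done. Otherwise (9) gives $\langle A,PE\rangle\ge0.9e^2$, so

$$\|\Omega^\top A\|\ge0.9e.\tag{10}$$

**Step 3: little-used features.** Let $N=\kappa^{-1}I+U^\top U$ and $Y=N^{1/2}V$. Let $\Pi$ be the orthogonal projector, acting on the right, onto the complement of the row space of $\Theta^\star$. Then $\Theta\Pi=-E\Pi$, and

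$$\|V\Pi\|^2=\langle U^\top A\Pi,V\Pi\rangle=\langle A\Pi,\Theta\Pi\rangle\le1.001\kappa e^2.$$

Consequently $\|Y\Pi\|^2=\kappa^{-1}\|V\Pi\|^2+\|\Theta\Pi\|^2\le2.001e^2$.

The matrix $Y(I-\Pi)$ has rank at most $r$, so its left kernel contains orthonormal vectors $c_1,\dots,c_{k-r}$. They satisfy $\sum_i\|c_i^\top Y\|^2\le\|Y\Pi\|^2$. Let the columns of $Q$ be the $r$ vectors with the smallest summands. Since $k-r\ge63\kappa^2r$,

$$\|Q^\top Y\|^2\le\frac{2.001\,e^2}{63\kappa^2}.\tag{11}$$

**Step 4: expansion.** Apply Lemma B.1 to $D_3=\Omega Q^\top N^{1/2}$. Since $M\preceq\kappa N$, (10) and (11) give

$$a^2\ge\frac{\|\Omega^\top A\|^2}{\kappa}\ge\frac{0.81e^2}{\kappa},\qquad b^2\le\kappa\|Q^\top Y\|^2\le\frac{0.032e^2}{\kappa}.$$

Thus $b\le a/5$ and $e\le\sqrt\kappa\,a/0.9$. By (4) and (5),

$$
\begin{aligned}
F''[D_3]&=\|\dot\Theta\|_{\tilde H}^2-2\langle D_3^\top A,\dot V\rangle-\langle V,\ddot V\rangle-\langle\Delta,\ddot\Theta\rangle\\
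&\le(1+\delta)(a+b)^2-2a(a-b)+(4\nu+6\|\Delta\|)\sqrt\kappa\,(a+b)\\
&\le(1.442-1.6+0.032)\,a^2.
\end{aligned}
$$

The last line uses $4\nu+6\|\Delta\|\le24\delta e$ and $\kappa\delta=0.001$. Hence $F''[D_3]\le-a^2/8\le-e^2/(10\kappa)\le-\delta^2e^2$. ∎

### B.3 Proof of Corollary 4.3

We prove a version that tolerates errors in the derivatives. Corollary 4.3 is the case $\hat F=F$.

**Lemma B.2.** *Assume the hypotheses of Theorem 4.2 and let $D_4=UU^\top U$. Let $\hat F$ be a $C^2$ function whose first derivatives along $D_1,D_2,D_4$ and second derivative along $D_3$ are within $\varepsilon$ of those of $F$ at $U$. If $U$ is an $\varepsilon$-SOSP of $\hat F+\frac\varepsilon2\|\cdot\|^2$, then the bound of Corollary 4.3 holds.*

*Proof.* For $i\le3$ we have $\|D_i\|^2\le k+\|U\|^2$. Stationarity gives

$$-F'[D_i]\le\varepsilon+\varepsilon\|D_i\|(1+\|U\|)\quad(i=1,2),\qquad -F''[D_3]\le\varepsilon+2\varepsilon\|D_3\|^2.$$

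Theorem 4.2 then yields

$$\delta^2e^2\le\omega^2+3\varepsilon(k+\|U\|^2).\tag{12}$$

It remains to bound $\|U\|$. Let $\beta=\|\Theta^\star\|+\omega$. Since $\langle A,\Theta\rangle=\|V\|^2\ge0$, we have $\|\Theta\|_H^2\le\langle Z+H\Theta^\star,\Theta\rangle$. Therefore $\|\Theta\|\le\kappa\beta$ and $\|\tilde A\|\le4\kappa^2\beta$.

Along $D_4$, (6) gives $\dot\Theta=2UM^{-1}U^\top\Theta$. By (8) with $D=U$, its norm is at most $2\|\Theta\|$. Thus $|F'[D_4]|\le8\kappa^3\beta^2$.

Put $w=\|UU^\top\|$. Then $\langle U,D_4\rangle=w^2$ and $\|D_4\|\le w^{3/2}$, so stationarity along $D_4$ gives

$$\varepsilon w^2\le8\kappa^3\beta^2+\varepsilon(1+w^{3/2}).$$

For $w\ge9$ we have $1+w^{3/2}\le w^2/2$. Hence $w\le9+4\kappa^{3/2}\beta/\sqrt\varepsilon$. Substitute $\|U\|^2\le\sqrt k\,w$ into (12) and use $\omega\sqrt{k\varepsilon}\le\omega^2+k\varepsilon$. ∎

### B.4 Proof of Proposition 4.4

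Let $B_0=\mathrm{diag}(I_r,0)/\sqrt r$, $B_1=\mathrm{diag}(0,I_k)/\sqrt k$ and $\Theta^\star=B_0$. Let $H$ act as

$$\frac12\begin{pmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{pmatrix}$$

on the orthonormal pair $B_0,B_1$, and as $\kappa I$ on its complement. Its eigenvalues are $1$ and $\kappa$. Put $s=(\kappa-1)/(\kappa+1)$ and $\bar\Theta=sB_1$. Then $-\nabla f(\bar\Theta)=\frac{2\kappa}{\kappa+1}B_0$.

A matrix of rank at most $k$ near $\bar\Theta$ has the form $\Theta=\begin{pmatrix}BG^{-1}B'&B\\B'&G\end{pmatrix}$. Let $u=\|B\|^2+\|B'\|^2$, and let $v$ be the squared norm of the diagonal blocks of $\Theta-\bar\Theta$. Then

$$f(\Theta)-f(\bar\Theta)\ge\frac v2+\frac{\kappa u}2\Big(1-\frac{2\|G^{-1}\|_{\rm op}}{(\kappa+1)\sqrt r}\Big).$$

At $\bar\Theta$ the bracket equals $1-2\sqrt{k/r}/(\kappa-1)>0$. So there are $c>0$ and $0<\rho<\sqrt{1+s^2}-1$ such that $f(\Theta)\ge f(\bar\Theta)+c\|\Theta-\bar\Theta\|^2$ whenever $\mathrm{rank}\,\Theta\le k$ and $\|\Theta-\bar\Theta\|\le\rho$.

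The point $\bar\Theta$ minimizes $f$ among matrices whose first $r$ rows vanish. Hence $\Theta(U)\to\bar\Theta$ along $U=t\binom0{I_k}$ as $t\to\infty$. The coercive function $J$ attains its minimum on the closed set $\{U:\|\Theta(U)-\bar\Theta\|\le\rho\}$. For small $\varepsilon$ this minimum is below $f(\bar\Theta)+c\rho^2$, so it is attained at an interior point. That point is a local minimizer with error at least $\sqrt{1+s^2}-\rho>1$. ∎

### B.5 Proof of Theorem 5.1

We use Bernstein's inequality [23, Section 2.8]. An average of $n$ independent variables with sub-exponential norm at most $b$ deviates from its mean by more than $Cb(\sqrt{u/n}+u/n)$ with probability at most $2e^{-u}$.

The unit-norm matrices of rank at most $2k$ have a $1/6$-net of size at most $54^{2k(p+q+1)}$ [22, Lemma 3.1]. The difference of two such matrices is a sum of two orthogonal matrices of rank at most $2k$. Hence the supremum of the absolute value of a linear or bilinear form over this set is at most twice its maximum over the net.

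For unit $\Gamma,\Gamma'$, the variables $\langle X,\Gamma\rangle\langle X,\Gamma'\rangle$ and $\xi\langle X,\Gamma\rangle$ have sub-exponential norm at most $C\kappa$. Take $u=Ck(p+q)$ and apply a union bound. With the stated probability, for all unit $\Gamma,\Gamma'$ of rank at most $2k$,

$$|\langle\Gamma,(\nabla^2f-\Sigma)\Gamma'\rangle|\le\delta/2,\qquad|\langle\nabla f(\Theta^\star),\Gamma\rangle|\le C_\kappa\sigma\sqrt{k(p+q)/n},$$

and the same holds for $\tilde f$ with $m$ in place of $n$.

For every $U$, the elements of $\mathcal S$ have rank at most $k+r\le2k$. So Assumption 4.1 holds at every $U$, with $\omega^2\le C_\kappa\sigma^2k(p+q)/\min(n,m)$. Apply Corollary 4.3. ∎

### B.6 Proof of Theorem 5.2

For one task, let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ be its training inputs and labels, divided by $\sqrt n$. Let $v$ be its ridge head, $\theta=Uv$ its model, and $\ell(U)$ its validation loss. For $\|U\|\le R$ and $G\in\mathbb R^{r\times k}$ with $\|G\|_{\rm op}\le2R$, consider the four statistics

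$$\ell'[U],\qquad\ell'[UU^\top U],\qquad\ell'[\Omega G],\qquad\ell''[\Omega G].\tag{13}$$

They cover the directions in Lemma B.2, because $D_3$ has the form $\Omega G$ and $D_2=\Omega(\Omega^\top U)-U$.

**Step 1: a bound that is uniform in $U$.** Let $\Xi=1+\|X\Omega\|_{\rm op}+\|y\|$. Since $n\ge r$, this variable has sub-Gaussian norm at most $C_\kappa$ [23, Section 4.4]. Comparing the ridge objective at $v$ and at $0$ gives $\|v\|^2+\|y-X\theta\|^2\le\|y\|^2$.

Apply (3)–(7) with $H=X^\top X$ and $A=X^\top(y-X\theta)$, noting that $M\succeq I$. Along $U$ and $UU^\top U$, (6) gives $\|\dot\theta\|\le2R^3\|y\|$. Along $D=\Omega G$, put $h=\|XD\|_{\rm op}\le2R\,\Xi$. Then

$$\|\dot v\|_M\le2h\|y\|,\qquad\|X\dot\theta\|\le3h\|y\|,\qquad\|\ddot v\|_M\le10h^2\|y\|.$$

So every vector $\theta,\dot\theta,\ddot\theta$ that occurs in (13) has norm at most $CR^3\Xi^3$.

The statistics $\ell'$ and $\ell''$ are averages, over the validation examples $(\tilde x,\tilde y)$, of

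$$-(\tilde y-\tilde x^\top\theta)\,\tilde x^\top\dot\theta\qquad\text{and}\qquad(\tilde x^\top\dot\theta)^2-(\tilde y-\tilde x^\top\theta)\,\tilde x^\top\ddot\theta.$$

Given the task and its training set, these are sums of products of two Gaussians. Each statistic therefore has conditional sub-exponential norm at most $C_\kappa R^6\Xi^6$, and unconditional $L^2$ norm at most $C_\kappa R^6$.

**Step 2: uniform convergence.** We show that, with probability at least $1-3/q$, the average over tasks of each statistic in (13) is within $\varepsilon/4$ of its mean for all $(U,G)$.

Because $M\succeq I$, each statistic is Lipschitz in $(U,G)$ with a constant that is polynomial in $R$ and in the norms of the task's normalized data matrices and label vectors. The expectation of this constant is at most $C_\kappa(pR)^C$. By Markov's inequality, its average over tasks is at most $C_\kappa q(pR)^C$ with probability $1-1/q$. Since $q\ge pkR/\varepsilon$, it suffices to prove deviation at most $\varepsilon/8$ on a net of mesh $q^{-C}/C_\kappa$. Such a net has log-cardinality at most $C_\kappa pk\log q$.

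Set a statistic to zero when $\Xi>C_\kappa\sqrt{\log q}$, an event of probability at most $q^{-4}$ that does not depend on $(U,G)$. With probability $1-1/q$ no task is affected. By Cauchy–Schwarz, the mean changes by at most $C_\kappa R^6/q^2$. The truncated statistics have sub-exponential norm at most $C_\kappa R^6\log^3q$. Bernstein's inequality and a union bound give, with probability $1-1/q$, a total deviation on the net of at most

$$C_\kappa R^6\log^3q\,\sqrt{pk\log q/q}\le\varepsilon/8.$$

**Step 3: the population problem.** Fix $U$ with $\|U\|\le R$, and consider an independent task with its training set. Let $\mathcal G$ be the event that the compression of $X^\top X-\Sigma$ to $\mathcal U$ has operator norm at most $\delta$. Since $\dim\mathcal U\le2k$ and $n\ge C_\kappa k$, Gaussian covariance concentration [23, Theorem 4.6.1] gives $\mathbb P(\mathcal G^c)\le2e^{-n/C_\kappa}$. By Step 1, Cauchy–Schwarz and the assumption on $n$, the event $\mathcal G^c$ contributes at most $\varepsilon/4$ to $\mathcal E(U)$ and to the mean of each statistic.

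Now let the rows of a model lie in $L^2(\mathcal G)$, so that a model is a random vector $\theta$ defined on $\mathcal G$. Take the target $\theta^\star$ and the losses

$$f_0(\theta)=\tfrac12\mathbb E\big[\mathbf 1_{\mathcal G}\|y-X\theta\|^2\big],\qquad\tilde f_0(\theta)=\tfrac12\mathbb E\big[\mathbf 1_{\mathcal G}\|\theta-\theta^\star\|_\Sigma^2\big].$$

The event $\mathcal G$ is held fixed when we differentiate. Assumption 4.1 holds at $U$ by the definition of $\mathcal G$. The target has norm at most $1$. Also $\tilde Z=0$, and $\|Z\|^2\le2\kappa k\sigma^2/n$ because the compression of $\Sigma$ to $\mathcal U$ has trace at most $2\kappa k$.

The inner problem is solved pointwise by the ridge head $v$. By (5), the derivatives of the compound loss $F_0$ along the directions in (13) are the expectations of those statistics over $\mathcal G$. On the event of Step 2, the derivatives of the empirical loss $F$ differ from them by at most $\varepsilon/2$, and by at most $\varepsilon$ along $D_2$.

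If $U$ is an $\varepsilon$-SOSP of $J$, Lemma B.2 applies to $F_0$ with $\hat F=F$. Adding the contribution of $\mathcal G^c$ gives

$$\mathcal E(U)\le C_\kappa\big(\sigma^2k/n+k\varepsilon+\sqrt{k\varepsilon}\big)+\varepsilon/4.$$

The claim follows since $k\varepsilon\le1$. ∎

### B.7 Proof of Theorem 5.3

On the ball $\|U\|\le2R$ we have $0\preceq I-\eta M\preceq(1-\eta)I$ and $V-V_K=(I-\eta M)^KV$. This difference and its first two derivatives in $U$ are $O(K^2(1-\eta)^{K-2})$, uniformly on the ball. Choose $K_0$ so that, for $K\ge K_0$, the value, gradient and Hessian of $J_K-J$ have norm at most $\varepsilon$ there, as does $\Theta_K-\Theta$.

Let $\phi$ be a smooth function with values in $[0,1]$ that equals $1$ for $\|U\|\le3R/2$ and $0$ for $\|U\|\ge2R$. Put

$$\hat J(U)=\phi(U)\tilde f(\Theta_K(U))+\tfrac\varepsilon2\|U\|^2.$$

Its Hessian is bounded by some $L$, uniformly in $U$ and $K\ge K_0$. Let $\alpha_0=1/(2L)$.

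Each gradient step on $\hat J$ lowers it by at least $\frac\alpha2\|\nabla\hat J\|^2$. Hence $\frac\varepsilon2\|U_t\|^2\le\hat J(U_0)\le\tilde f(0)+2$. The iterates stay in the ball of radius $R$, where they coincide with those of Algorithm 1.

We now use two known results.

- If a bounded sequence of gradient steps on a real-analytic function lowers it by at least $\frac\alpha2\|\nabla\|^2$ at each step, then it converges to a critical point [24, Theorem 3.2]. This applies because $J_K$ is analytic, also for $K=\infty$.
- For a $C^2$ function with Hessian bounded by $L$ and step size below $1/L$, the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set [25]. This applies to $\hat J$.

Almost surely, the limit thus has $\nabla J_K=0$ and $\nabla^2J_K\succeq0$. The remaining claims follow from the choice of $K_0$. ∎

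### B.8 Proof of Proposition 5.4

Let both samples contain each input $p\,e_ie_j^\top$ equally often, with label $p\,\mathbf 1\{i=j\}$. In the validation set, change one label of the input $p\,e_1e_1^\top$ to $p+1$ or to $p-1$. The two resulting sets differ in one example. With $\tau=p/m$,

$$f(\Theta)=\tfrac12\|\Theta-I\|^2,\qquad\tilde f_\pm(\Theta)=\tfrac12\|\Theta-I\|^2\mp\tau\Theta_{11}+\text{const}.$$

Choose the parameters so that Theorem 5.3 applies to both. Here $\Theta_K(U)=\psi(UU^\top)$, where

$$\psi(w)=\frac w{1+w}\big(1-(1-\eta-\eta w)^K\big).$$

For large $K$, the function $\psi$ is strictly increasing on $[0,R^2]$ with values in $[0,1]$. It also satisfies $\psi'\ge1/10$ on $[0,2]$ and $1/2\le\psi(2)\le2/3$.

Under a rotation $U\mapsto OU$, only the term $\mp\tau\Theta_{11}$ of $J_K$ changes, and this term is a Rayleigh quotient. At the limit point, the second-order conditions therefore force $e_1$ to be a top eigenvector of $UU^\top$ for $\tilde f_+$ and a bottom eigenvector for $\tilde f_-$. In the second case $\Theta_{11}=0$, because $k<p$.

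In the first case, let $s$ be the top singular value of $U$. Varying $s$ alone changes $J_K$ as $g(s^2)$, where

$$g(w)=\tfrac12(1-\psi(w))^2-\tau\psi(w)+\varepsilon w/2.$$

On $[0,2]$ we have $g'\le-1/30+\varepsilon/2<0$. The first-order condition excludes $0<s^2\le2$, and the second-order condition excludes $s=0$. Hence $\Theta_{11}\in[1/2,1]$.

At the test example $(p\,e_1e_1^\top,p)$, the two limiting losses are therefore $p^2/2$ and at most $p^2/8$, almost surely. The iterates are bounded, so dominated convergence gives the claim. ∎
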